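# First-Order Swap Regret for Distributed Online Optimization with Smooth Nonconvex Losses and Nonconvex Time-Varying Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online optimization in which both the losses and the $m$ inequality constraints are smooth, nonconvex and adversarial. Performance is measured by first-order swap regret, which asks each decision to be nearly stationary for the iterations in which it is used. We assume a uniform Mangasarian–Fromovitz condition and a uniformly jointly strongly connected directed graph. Our algorithm uses one-point bandit feedback and one broadcast bit per agent and iteration. For any fixed $\theta\in(0,1)$ and any sufficiently large known horizon $T$, its regret is $\mathcal O(T\sqrt{\ln\ln T/\ln T}+\Lambda T^\theta)$ with high probability, and its expected cumulative constraint violation is $\mathcal O(m\Lambda T^\theta)$. The dimension and the network enter only through the polynomial factor $\Lambda$. In dimension $\Omega(\ln^3T)$, every algorithm has worst-case regret $\Omega(T/\sqrt{\ln T})$, even with full information and no constraints. The leading term is therefore optimal in that regime up to a factor $\sqrt{\ln\ln T}$. As a consequence, first-order correlated equilibria of smooth nonconvex games can be learned to any fixed accuracy from polynomially many cost observations.

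**Index Terms:** Bandit feedback, compressed communication, cumulative constraint violation, distributed online optimization, nonconvex constraints, swap regret.

## I. Introduction

In distributed online optimization with time-varying constraints, $n$ agents face an adversary for $T$ iterations. Agent $i$ commits to a point $x_{i,t}$ of a convex set $\mathbb X\subset\mathbb R^p$. Only afterwards does it learn something about its loss $f_{i,t}$ and its constraint $g_{i,t}\le 0$. Let $f_t$ be the average of the local losses, and let $\mathcal X_T$ be the set of points satisfying all constraints. For nonconvex losses, the first-order metric of Lu and Wang [2] takes the form

$$\text{Net-Reg}(T)=\frac1n\sum_{i=1}^n\max_{y\in\mathcal X_T}\sum_{t=1}^T\langle\nabla f_t(x_{i,t}),x_{i,t}-y\rangle. \tag{1}$$

Zhang et al. [1] bound (1) under compressed communication and bandit feedback, for convex constraints. With one-point feedback and $\theta_1\in(3/4,5/6]$, their regret is $\mathcal O(T^{\theta_1})$. Their cumulative violation is $\mathcal O(T^{7/4-\theta_1})$, or $\mathcal O(T^{5/2-2\theta_1})$ under Slater's condition.

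A small value of (1) does not imply that any decision is stationary. For $f_t(x)=-x^2/2$ on $[-1/2,1/2]$, alternating between the nonstationary points $\pm1/4$ makes (1) negative. Local regret [3], [4] measures stationarity for a window consisting mostly of losses already seen. Tracking instantaneous stationary points [5] relies on temporal regularity. Another remedy is to let the comparator $y$ depend on the decision. Restricted forms of dependence are treated in [6]–[8], and arbitrary dependence gives swap regret. The swap regret reductions of [9], [10] require a learner that competes with a global minimizer, and for nonconvex losses this takes exponentially many evaluations in $p$. *Can local feedback give sublinear first-order swap regret without exponential dependence on the dimension, and at what rate?* (Question 1)

Convexity of the constraints is also essential to (1). If $\mathcal X_T$ is an annulus around the origin and $f_t(x)=\|x\|^2/2$, every feasible sequence has linear regret. Methods for adversarial constraints typically use convexity [1], [13], a cover of the decision set [14], or a global regret minimizer [15]. Offline, a local constraint qualification is enough [16], [17]. *Does a local qualification also give sublinear violation for adversarial nonconvex constraints?* (Question 2)

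Our contributions are the following.

- Theorem 1 gives an algorithm for smooth nonconvex losses and constraints under a uniform Mangasarian–Fromovitz constraint qualification (MFCQ). It uses one-point feedback and one-bit messages on a time-varying directed graph. For large $T$, its leading regret term is $T\sqrt{\ln\ln T/\ln T}$, independently of $p$ and $n$. Its violation has an arbitrarily small exponent. This answers Question 2 and the first part of Question 1.
- Theorem 2 proves the lower bound $\Omega(T/\sqrt{\ln T})$ for $p\ge C\ln^3T$. This determines the rate in Question 1 up to $\sqrt{\ln\ln T}$. It also rules out reaching average regret $\epsilon$ in $\mathrm{poly}(p,1/\epsilon)$ iterations.
- Corollary 1 applies the algorithm to smooth nonconvex games, with no restriction on the deviation maps.

Several ingredients come from earlier work. Mixing learners on nested time scales and telescoping their losses is the idea of [9], [10], used for calibration in [11]. Quadratic convexification of losses and constraints follows [16], [17]. Alternating loss steps with constraint steps goes back to Polyak [18], and the gradient estimator is that of [19]. What is new is a chain of purely local learners, each tied to a slower one, together with violation tests that keep the chain nearly feasible.

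**TABLE I.** Dependence on $T$ in related results.

| Reference | Losses | Constraints | Feedback | Comparator | Regret | Violation |
|---|---|---|---|---|---|---|
| [2] | Nonconvex | None | Gradient | Fixed | $\sqrt T$ | n/a |
| [1] | Nonconvex | Convex, Slater | One-point | Fixed | $T^{\theta_1}$ | $T^{5/2-2\theta_1}$ |
| [9], [10] | Convex | None | Full | Swap | $T\ln\ln T/\ln T$ (function values) | n/a |
| Theorem 1 | Nonconvex | Nonconvex, MFCQ | One-point | Swap | $T\sqrt{\ln\ln T/\ln T}$ | $T^\theta$ |
| Theorem 2 | Strongly convex | None | Full | Swap | $\Omega(T/\sqrt{\ln T})$ | n/a |

Section II states the problem, Section III the algorithm and its guarantee, and Section IV the lower bound. Section V treats games, and Section VI concludes. The theorems are proved in the Appendix.

**Notations:** $[n]=\{1,\dots,n\}$, and $[\cdot]_+$ is the componentwise positive part. $\mathbb B^p$ and $\mathbb S^p$ are the Euclidean unit ball and sphere of $\mathbb R^p$, and $\mathcal P_{\mathbb X}$ is the projection onto $\mathbb X$. The letter $C$ denotes absolute constants.

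## II. Problem Formulation

Agent $i$ has a loss $f_{i,t}:\mathbb X\to\mathbb R$ and a constraint function $g_{i,t}:\mathbb X\to\mathbb R^{m_i}$. Put $f_t=\frac1n\sum_i f_{i,t}$, $g_t=\mathrm{col}(g_{1,t},\dots,g_{n,t})$ and $m=\sum_i m_i\ge1$. Let $\mathcal C$ be the collection of all scalar components of $g_1,\dots,g_T$.

At iteration $t$, agent $i$ chooses $x_{i,t}\in\mathbb X$ and observes only $f_{i,t}(x_{i,t})$ and $g_{i,t}(x_{i,t})$. It then broadcasts one bit along the edges of a directed graph $\mathcal G_t$. The functions of iteration $t$ may depend on the past, but not on the agents' random choices at iteration $t$. Each agent knows its index, $n$, $m$, $T$ and the constants below.

**Assumption 1.** $\mathbb X$ is closed and convex, has diameter at most $1$, and contains $\rho\mathbb B^p$ for some $\rho>0$.

**Assumption 2.** Every $f_{i,t}$ and every $g\in\mathcal C$ is bounded by $1$ in absolute value on $\mathbb X$. Its gradient has norm at most $1$ and is $1$-Lipschitz on $\mathbb X$.

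Other constants reduce to these by rescaling.

**Assumption 3.** The union of any $B$ consecutive graphs $\mathcal G_t$ is strongly connected.

**Assumption 4 (uniform MFCQ).** There are $\sigma\in(0,1]$, $b\in\{0,1\}$ and a known $x_0\in\mathbb X$ such that $g(x_0)\le b$ for all $g\in\mathcal C$. Moreover, for each $x\in\mathbb X$ there is $y\in\mathbb X$ with

$$\langle\nabla g(x),y-x\rangle\le-\sigma\quad\text{for all } g\in\mathcal C \text{ with } -\sigma\le g(x)\le b+\sigma. \tag{2}$$

**Remark 1.** For $b=1$ the point $x_0$ is arbitrary. Convex constraints with a Slater point $x_s$ of margin $\varsigma$ satisfy this case with $y=x_s$ and $\sigma=\varsigma/2$. For $b=0$ a feasible point must be known, but (2) concerns only nearly active constraints. This allows feasible sets with holes. In both cases $y$ is unknown and may depend on $x$ in any way, but it must serve all iterations.

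Define the linearized feasible set and the stationarity gap by

$$\mathcal Y(x)=\{y\in\mathbb X: g(x)+\langle\nabla g(x),y-x\rangle\le[g(x)]_+\ \ \forall g\in\mathcal C\},\qquad \mathrm{gap}(x,v)=\max_{y\in\mathcal Y(x)}\langle v,x-y\rangle .$$

Since $x\in\mathcal Y(x)$, we have $0\le\mathrm{gap}(x,v)\le\|v\|$. The gap is subadditive and positively homogeneous in $v$. Our metrics are the network first-order swap regret and the network cumulative constraint violation:

$$\text{Net-SReg}(T)=\frac1n\sum_{i=1}^n\sum_{x}\mathrm{gap}\Big(x,\sum_{t:\,x_{i,t}=x}\nabla f_t(x)\Big),\qquad \text{Net-CCV}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big\|[g_t(x_{i,t})]_+\big\| .$$

The sum over $x$ runs over the distinct decisions of agent $i$.

**Remark 2.** For convex constraints, $\mathcal X_T\subseteq\mathcal Y(x)$, so $\text{Net-Reg}\le\text{Net-SReg}$. For a static problem, Net-SReg is the agents' average of $\sum_t\mathrm{gap}(x_{i,t},\nabla f(x_{i,t}))$. Under Assumption 4, a feasible point has zero gap exactly when it satisfies the Karush–Kuhn–Tucker conditions.

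## III. A Multilevel Proximal Algorithm with One-Point Bandit Feedback

### A. Algorithm Description

All agents maintain a common chain of points $x^0=x_0,x^1,\dots,x^L$. Level $h$ works on a convexification of the problem around $x^{h-1}$, and does so on a faster time scale than level $h-1$. If $x^{h-1}$ is not stationary for the period in which it is held, then level $h$ attains a smaller loss during that period. Losses are bounded, so this can happen only at a small fraction of the levels. The first $H_0$ levels serve to reach feasibility.

Fix $\theta\in(0,1)$ and set

$$H=\Big\lfloor\frac{\theta\ln T}{20\ln\ln T}\Big\rfloor,\quad \eta=\frac1H,\quad \beta=\frac{\sigma^2}{16},\quad \delta=\frac{\rho\eta}2,\quad \Lambda=\frac{n^2Bp^3}{\rho^2},\quad \tau=\lceil\Lambda\ln^7T\rceil .$$

Let $(\bar k,H_1)=(1,1)$ if $b=0$, and $(\bar k,H_1)=(\lceil4/\theta\rceil,\lceil2/\beta\rceil)$ if $b=1$. Put $H_0=\bar kH_1$ and $L=H_0+H$.

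Each level $h$ runs violation tests $k\in[\bar k]$. Test $k$ has tolerance $b_{h,k}$ and scale $\Theta_k$, and the level is probed at rate $\pi_h$:

$$b_{h,k}=\max\{-\eta,\ b+\beta((k-1)H_1-h)\},\qquad \Theta_k=T^{1-k/\bar k},$$

$$\pi_h=\eta^2/\Theta_{k(h)},\qquad k(h)=\min\{\lceil h/H_1\rceil,\bar k\}.$$

Early levels may violate the constraints often, so they are probed rarely. For $h\ge H_0$, all tolerances equal $-\eta$ and $\pi_h=\eta^2$.

*Probes.* Time is divided into epochs of $\tau$ iterations, during which the chain is fixed. A ball probe of level $h$ plays

$$z(x^h,u)=(1-\eta/2)x^h+\delta u$$

with $u$ uniform in $\mathbb B^p$. A sphere probe does the same with $u$ uniform in $\mathbb S^p$. These points lie in $\mathbb X$, within distance $\eta/2$ of $x^h$. For epoch $s$, define

$$\hat W_s^{h,k}=\frac1{\pi_h\tau m}\sum_{\rm ball}\sum_g[g(x_{i,t})-b_{h,k}]_+,\qquad \hat Q_s^{h,k}=\frac p{2\delta\pi_h\tau m}\sum_{\rm sphere}\sum_g[g(x_{i,t})-b_{h,k}]_+^2\,u_{i,t},$$

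$$\hat D_s^h=\frac p{\delta\pi_h\tau n}\sum_{\rm sphere}f_{i,t}(x_{i,t})\,u_{i,t}\ \text{ for }h>H_0,\qquad \hat D_s^h=0\ \text{ for }h\le H_0 .$$

The outer sums run over the pairs $(i,t)$ of the epoch that make the indicated probe of level $h$. The inner sums run over the components of $g_{i,t}$.

*Communication.* Each agent rounds every coordinate of its contributions to the nearest multiple of $T^{-4}$. From now on, hats denote the sums of the rounded contributions. The resulting bits are flooded one at a time, in a fixed order, during the next epoch. For $nB$ iterations the owner broadcasts its bit, and every other agent broadcasts $1$ once it has heard a $1$. By Assumption 3, everyone learns the bit. To absorb the delay, separate copies of the chain serve the odd and the even epochs.

*Updates.* Fix one copy and count only its epochs. A *block* of level $h$ is a maximal sequence of epochs with no intervening update at any level $\le h$. Level $0$ has a single block.

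Within each block of level $h-1$, level $h$ follows a schedule of *phases* $j=0,1,\dots$. Phase $j$ consists of $H^2$ *slots* of $2^j$ epochs each.

Let $I$ be the current block of level $h$. Test $k$ raises an *alarm* if $\sum_{s\in I}\hat W_s^{h,k}>H^h\Theta_k$. The level is *due* if it has an alarm or its slot has just ended. Its update is

$$x^h\leftarrow\mathcal P_{\mathbb X}\Big(x^h-\eta\Big(2^{-j}\sum_{s\in I}d_s+e\Big)\Big),\qquad d_s=\hat D_s^h+x^h-x^{h-1}. \tag{3}$$

Here $e=0$ if there is no alarm. Otherwise, using the first test $k$ with an alarm,

$$e=\frac{\sum_{s\in I}\hat Q_s^{h,k}}{\sum_{s\in I}\hat W_s^{h,k}}+x^h-x^{h-1}. \tag{4}$$

> **Algorithm 1** (agent $i$)
>
> Initialize all points of both copies at $x_0$. In each epoch, use the copy of that parity.
>
> 1. At each iteration, make a ball probe or a sphere probe of level $h\in[L]$, each with probability $\pi_h$. With the remaining probability, play $x^h$ with $h$ uniform in $\{H_0,\dots,L-1\}$.
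> 2. Flood the rounded estimates during the next epoch.
> 3. Before this copy is used again, apply (3) to its smallest due level, if there is one.

### B. Performance Analysis

**Theorem 1.** *Suppose Assumptions 1–4 hold, $\theta\in(0,1)$, and $T\ge3$ is large enough that*

$$H\ge\max\{92/\beta,\ H_0\}. \tag{5}$$

*Then, with probability at least $1-1/T$, Algorithm 1 satisfies*

$$\text{Net-SReg}(T)\le\frac{C}{\sigma^2}\,T\sqrt{\frac{\ln\ln T}{\theta\ln T}}+C\Lambda T^\theta . \tag{6}$$

*Moreover,*

$$\mathbf E[\text{Net-CCV}(T)]\le Cm\Lambda T^\theta . \tag{7}$$

*Proof.* See Appendix B.

**Remark 3.** Condition (5) holds once $\ln T\ge C(\sigma\theta)^{-2}\ln(2/(\sigma\theta))$. This threshold does not involve $p$ or $n$, but it is exponential in $1/\sigma^2$. Also, Theorem 1 does not improve the polynomial bounds of [1] on the weaker metric (1) for convex constraints.

## IV. A Lower Bound

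**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge2$, $p\ge C\ln^3T$ and $\mathbb X=\frac12\mathbb B^p$, with no inequality constraints. Consider any randomized algorithm, even one that sees all past losses in full. There is a fixed sequence of strongly convex losses $f_{i,t}=f_t$ satisfying Assumption 2 for which*

$$\mathbf E[\text{Net-SReg}(T)]\ge cT/\sqrt{\ln T}.$$

*Proof.* See Appendix C.

The proof hides random directions, as in [21], on a dyadic tree of time intervals, as in [9], [10], [20]. Its additional ingredient couples every expired direction to a fresh one. This prevents the learner from cancelling errors by reusing a decision across many time scales.

**Remark 4.** Suppose there are no constraints and a decision has average gap $\gamma$. Moving a fraction $\gamma$ of the way toward the maximizer lowers its average loss by at least $\gamma^2/2$. By Jensen's inequality, Theorem 2 therefore gives the lower bound $\Omega(T/\ln T)$ for ordinary swap regret with convex losses. This matches [9], [10] up to $\ln\ln T$. The lower bounds in [9], [10], [12] hold for linear losses but have higher powers of $\ln T$ in the denominator.

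**Remark 5.** Slater's condition cannot replace Assumption 4. Let $\Psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. On $\frac12\mathbb B^p$, take $g(x)=c(1-2\Psi(\langle u,x\rangle))$ with a random unit vector $u$ and a small constant $c$. Then $u/2$ is a Slater point. If $p\ge C\ln(nT)$, then with probability at least $1/2$ a bandit algorithm only ever observes the value $c$. Its violation is thus linear.

## V. Application to Nonconvex Games

Consider $N$ players whose action sets satisfy Assumption 1. Suppose the cost $c_i(\cdot,x_{-i})$ of player $i$ satisfies Assumption 2 for every $x_{-i}$. A distribution $\mu$ on joint actions is an *$\epsilon$-first-order correlated equilibrium* if

$$\mathbf E_{x\sim\mu}\langle\nabla_ic_i(x),x_i-\phi(x_i)\rangle\le\epsilon$$

for every player $i$ and every map $\phi$ of its action set into itself. By smoothness, no deviation that moves actions by at most $r$ then gains more than $\epsilon+r^2/2$.

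**Corollary 1.** *Let $\epsilon\in(0,1)$ and $T\ge(p/\rho)^C+(2/\epsilon)^{C/\epsilon^2}$. Let each player independently run Algorithm 1 with $n=B=1$, $g\equiv-1$, $b=0$ and $\sigma=\theta=1/2$, observing only its own costs. With probability at least $1-N/T$, the empirical distribution of play is an $\epsilon$-first-order correlated equilibrium.*

*Proof.* Given the past, the loss $c_i(\cdot,x_{-i,t})$ is independent of the current random choice of player $i$. The supremum over $\phi$ equals that player's swap regret divided by $T$. Apply (6) and a union bound. ∎

## VI. Conclusions

Under a uniform MFCQ, adversarial smooth constraints need not be convex for online learning to succeed. One function evaluation and one bit per iteration suffice for sublinear first-order swap regret and violation $\mathcal O(T^\theta)$. In high dimension the regret rate is optimal up to $\sqrt{\ln\ln T}$. Removing that factor, and finding the best dependence on $\sigma$, remain open.

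## Appendix

### A. Useful Lemmas

In Appendices A and B we assume the hypotheses of Theorem 1. We may also assume $\Lambda\le T$, since otherwise (6) and (7) are trivial. An incomplete last epoch adds at most $\tau$ to the regret and $m\tau$ to the violation, so we discard it.

By (5), we have $\bar k\le H$, $L\le2H$ and $\ln^8T\le T^{\theta/4}$. The total probing probability is at most $2L\eta^2\le4\eta$.

Each agent has at most $6pH^2$ numbers to send per epoch, each of magnitude at most $T^4$. Flooding them takes at most $n^2B\cdot6pH^2\cdot13\ln T\le\tau$ iterations. Hence the algorithm is well defined and all agents hold the same chain.

Put $K=9H^2(1+\log_2T)/\beta$. Then $KH\le\ln^5T$, so

$$(KH)^L\le(\ln T)^{10H}\le T^{\theta/2}. \tag{8}$$

**Lemma 1.** *Let $\varphi$ have a $1$-Lipschitz gradient on $\mathbb X$, and let $\varphi^c(y)=\varphi(c)+\langle\nabla\varphi(c),y-c\rangle+\|y-c\|^2$. For all $x,y,c\in\mathbb X$,*

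$$\langle\nabla\varphi(x)+x-c,\ x-y\rangle\ge\varphi(x)-\varphi^c(y).$$

*Proof.* The function $\varphi+\frac12\|\cdot-c\|^2$ is convex and lies between $\varphi$ and $\varphi^c$. Apply the gradient inequality at $x$. ∎

Let $F_s$ be the average of $f_t$ over epoch $s$, and let $x_s^h$ be the point of level $h$ in that epoch. For $h\ge1$, put $w=[g(z(x_s^h,u))-b_{h,k}]_+\in[0,2]$ and

$$W_s^{h,k}=\mathrm{avg}\ w,\qquad Q_s^{h,k}=\mathrm{avg}\ w\,\nabla g(z(x_s^h,u)).$$

The averages are over the $m\tau$ scalar constraints $g$ of the epoch and over $u$ uniform in $\mathbb B^p$.

**Lemma 2.** *The following event $\mathcal E$ has probability at least $1-T^{-2}$. For every $h\ge1$, every $k$, and every interval $I$ of epochs of one copy,*

$$\max\Big\{\Big|\sum_{s\in I}(\hat W_s^{h,k}-W_s^{h,k})\Big|,\ \Big\|\sum_{s\in I}(\hat Q_s^{h,k}-Q_s^{h,k})\Big\|\Big\}\le\eta\Big(\Theta_k+\sum_{s\in I}W_s^{h,k}\Big). \tag{9}$$

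*In addition, $\|\hat D_s^h-\nabla F_s(x_s^h)\|\le3\eta$ for all $s$ and all $h>H_0$.*

*Proof.* If $k>k(h)$, then $b_{h,k}\ge1$ and all sums in (9) vanish. So assume $k\le k(h)$, which gives $\pi_h\ge\eta^2/\Theta_k$.

For a continuously differentiable $\varphi$, the divergence theorem gives

$$\mathbf E_{\mathbb B}\nabla\varphi=p\,\mathbf E_{\mathbb S}[\varphi(u)u],\qquad \mathbf E_{\mathbb S}\varphi=\mathbf E_{\mathbb B}[\varphi+\langle\nabla\varphi,u\rangle/p].$$

Consider the unrounded estimates, and condition each summand on the earlier random choices and the current functions. By the first identity, the conditional means add up over epoch $s$ to $W_s^{h,k}$, $Q_s^{h,k}$ and $\mathbf E_{\mathbb B}\nabla F_s(z(x_s^h,u))$, respectively. The last vector is within $\eta/2$ of $\nabla F_s(x_s^h)$. By the second identity, $\mathbf E_{\mathbb S}w^2\le4\,\mathbf E_{\mathbb B}w$.

Let $Z_{i,t}$ be one coordinate of a summand, and let $\mathbf E'$ denote the conditional expectation. Then $|Z_{i,t}|\le\kappa:=2p/(\delta\pi_h\tau)$. Over one epoch, $\sum\mathbf E'|Z_{i,t}|$ is at most $(2p/\delta)W_s^{h,k}$ for $\hat W$ and $\hat Q$, and at most $p/\delta$ for $\hat D$.

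Let $0<\varepsilon\le1/2$. Since $e^y\le1+y+y^2$ for $y\le1$, both processes

$$\exp\Big(\pm\frac\varepsilon\kappa\sum(Z-\mathbf E'Z)-\frac{\varepsilon^2}\kappa\sum\mathbf E'|Z|\Big)$$

are supermartingales. Thus, with probability at least $1-2T^{-10}$,

$$\Big|\sum(Z-\mathbf E'Z)\Big|\le\varepsilon\sum\mathbf E'|Z|+\frac{10\kappa\ln T}\varepsilon .$$

Take $\varepsilon=\eta\delta/(4p^{3/2})$. Since $\tau\ge640p^3H^6\rho^{-2}\ln T$, the last term is at most $\eta\Theta_k/(2\sqrt p)$. This gives (9) with $\eta/2$ in place of $\eta$. For $\hat D$, where $k(h)=\bar k$ and $\Theta_{\bar k}=1$, it gives a deviation of norm at most $\eta$.

Rounding adds at most $nT\sqrt p\,T^{-4}\le\eta/2$. A union bound over fewer than $T^5$ choices of interval, level, test and coordinate completes the proof. ∎

For the next two lemmas, we work on $\mathcal E$ and fix one copy, with $S$ epochs.

**Lemma 3.** *Fix a block of level $h-1$, with point $c$. There is $y^\circ\in\mathbb X$ such that every update of level $h$ with an alarm in this block, made from a point $x$, satisfies $\|e\|\le3$ and*

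$$\langle e,x-y^\circ\rangle\ge\beta-28\eta. \tag{10}$$

*If $h>H_0$, then for every $y\in\mathcal Y(c)$ the point $\tilde y=c+\sqrt\eta\,(y-c)$ satisfies*

$$\langle e,x-\tilde y\rangle\ge-30\eta. \tag{11}$$

*Proof.* Let $k$ be the test used in (4). Write $W,\hat W,Q,\hat Q$ for the sums over the current block of level $h$. The alarm and (9) give $W\ge H^h\Theta_k/2\ge\Theta_k$. So both errors in (9) are at most $2\eta W$. Since $\|Q\|\le W$,

$$\|\hat Q/\hat W-Q/W\|\le\frac{4\eta}{1-2\eta}\le8\eta .$$

In particular, $\|e\|\le3$.

Let $\nu$ be the probability distribution on the pairs $(g,u)$ of the block with density proportional to $w$. Then $\|Q/W-\mathbf E_\nu\nabla g(x)\|\le\eta$, and $g(x)\ge b_{h,k}-\eta$ on the support of $\nu$.

Put $a_g=[g(c)-b_{h-1,k}]_+$. We claim that $\mathbf E_\nu a_g\le9\eta$. If $h=1$, then $a_g=0$ by Assumption 4. If $h>1$, level $h-1$ has no alarm, because only the smallest due level is updated. By (9), its sum of $W_s^{h-1,k}$ over its current block is at most $2H^{h-1}\Theta_k\le4\eta W$. Now $w\le2$, and $a_g\le w'+\eta$, where $w'$ is the weight of $(g,u)$ at level $h-1$. The claim follows.

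Suppose that $y'\in\mathbb X$ and $\lambda\in\mathbb R$ satisfy

$$g^c(y')\le b_{h,k}-\lambda+2a_g\quad\text{for all }g\in\mathcal C. \tag{12}$$

Then Lemma 1 gives

$$\langle e,x-y'\rangle\ge\mathbf E_\nu[g(x)-g^c(y')]-9\eta\ge\lambda-28\eta .$$

For (10), take $y$ from (2) at the point $c$, and let $y^\circ=c+\frac\sigma4(y-c)$. Always $g^c(y^\circ)\le g(c)+\sigma/2$. There are three cases.

- If $g(c)<-\sigma$, then $g^c(y^\circ)\le-\sigma/2\le b_{h-1,k}-2\beta$.
- If $-\sigma\le g(c)\le b+\sigma$, then $g^c(y^\circ)\le g(c)-\sigma^2/4+\sigma^2/16\le b_{h-1,k}+a_g-3\beta$.
- If $g(c)>b+\sigma$, then $b=0$ and $a_g>\sigma$. Hence $g^c(y^\circ)\le b_{h-1,k}+2a_g-\sigma/2$.

Since $b_{h-1,k}\le b_{h,k}+\beta$, condition (12) holds with $\lambda=\beta$ in each case.

For (11), both tolerances equal $-\eta$, and $g^c(\tilde y)\le[g(c)]_++\eta\le a_g+\eta$. So (12) holds with $\lambda=-2\eta$. ∎

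**Lemma 4.** *Level $h$ has at most $K^h$ blocks. Moreover, writing $c_R$ for the point held during a block $R$,*

$$\frac1H\sum_{h=H_0}^{L-1}\ \sum_{R\text{ block of level }h}\mathrm{gap}\Big(c_R,\sum_{s\in R}\nabla F_s(c_R)\Big)\le\frac{811S/\beta+K^L}{\sqrt H}. \tag{13}$$

*Proof.* (i) Fix a block $R$ of level $h-1$, with point $c$, and a possibly incomplete phase $j$ of level $h$ within it. Let $A$ be the number of updates with an alarm in this phase. The phase contains at most $H^2+A$ blocks of level $h$, each inside one slot. If its last block ends without an update of level $h$, add a virtual update with $e=0$.

We have $\|d_s\|\le3$, so every direction $\Delta$ in (3) has norm at most $6$. A projected step from $x$ to $x^+$ satisfies, for all $y\in\mathbb X$,

$$\langle\Delta,x-y\rangle\le\frac{\|x-y\|^2-\|x^+-y\|^2}{2\eta}+18\eta .$$

Summing over the phase gives

$$2^{-j}\sum_s\langle d_s,x_s^h-y\rangle+\sum_{\rm alarms}\langle e,x-y\rangle\le\frac H2+18\eta(H^2+A). \tag{14}$$

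Take $y=y^\circ$. The first term is at least $-3H^2$, so (10) yields $(\beta-46\eta)A\le4H^2$. By (5), $A\le8H^2/\beta$, and the phase has at most $9H^2/\beta$ blocks. The block $R$ contains at most $1+\log_2T$ phases, hence at most $K$ blocks of level $h$. The first claim follows by induction.

(ii) Let $h>H_0$, and let $y\in\mathcal Y(c)$ attain the gap of $R$. Using $\tilde y$ in (14), together with (11), gives

$$\sum_{s\text{ in phase }j}\langle d_s,x_s^h-\tilde y\rangle\le\frac{403\eta}\beta\,2^jH^2 .$$

All phases except the last are complete, so their nominal lengths $2^jH^2$ add up to at most $2|R|+H^2$. By Lemmas 1 and 2,

$$F_s(x_s^h)\le F_s(c)-\sqrt\eta\,\langle\nabla F_s(c),c-y\rangle+\langle d_s,x_s^h-\tilde y\rangle+4\eta .$$

Summing over $s\in R$, we obtain

$$\sqrt\eta\ \mathrm{gap}\Big(c,\sum_{s\in R}\nabla F_s(c)\Big)\le\sum_{s\in R}\big(F_s(x_s^{h-1})-F_s(x_s^h)\big)+\frac{810\eta}\beta|R|+\frac{403H}\beta .$$

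Now sum over $R$ and over $h=H_0+1,\dots,L$.

- The first terms telescope to $\sum_s\big(F_s(x_s^{H_0})-F_s(x_s^L)\big)\le S$.
- The second terms add up to $810S/\beta$.
- The third terms add up to at most $(403H/\beta)\cdot2K^{L-1}\le K^L$.

Dividing by $H\sqrt\eta=\sqrt H$ gives (13). ∎

### B. Proof of Theorem 1

(i) Fix an agent. Let $q\le4\eta$ be the total probing probability, and let $\chi_t^h$ indicate that the agent plays level $h$ without probing. For $H_0\le h<L$, put

$$M_s^h=\sum_{t\text{ in epoch }s}\Big(\chi_t^h-\frac{1-q}H\Big)\nabla f_t(x_s^h).$$

Each coordinate is a sum of martingale differences bounded by $1$. By Azuma's inequality and a union bound, the following holds with probability at least $1-T^{-2}$. For all agents, epochs and levels, $\|M_s^h\|\le\sqrt{20p\tau\ln T}$, and no agent probes more than $4\eta T+\sqrt{20T\ln T}$ times.

By subadditivity of the gap, we may split the iterations of a decision according to copy, level and block. Each probe costs at most $1$. On a block $R$ of level $h$, the summed gradient equals

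$$\frac{(1-q)\tau}H\sum_{s\in R}\nabla F_s(c_R)+\sum_{s\in R}M_s^h .$$

On $\mathcal E$, apply (13) to both copies. The agent's regret is at most

$$\frac{811T/\beta+2\tau K^L}{\sqrt H}+TH\sqrt{\frac{20p\ln T}\tau}+4\eta T+\sqrt{20T\ln T}.$$

The last three terms are $\mathcal O(T/\sqrt H)$, and $\tau K^L=\mathcal O(\Lambda T^\theta)$ by (8). This proves (6).

(ii) A block has no alarm before its last epoch, and $W_s^{h,k}\le2$. On $\mathcal E$, (9) therefore bounds the sum of $W_s^{h,k}$ over one block by $2H^h\Theta_k+2\le4H^h\Theta_k$. By Lemma 4 and (8), the sum over both copies is at most $8T^{\theta/2}\Theta_k$. Outside $\mathcal E$ it is at most $2T$. Hence

$$\mathbf E\sum_sW_s^{h,k}\le9T^{\theta/2}\Theta_k . \tag{15}$$

Suppose $b_{h,k}=-\eta$, and let $x'$ be any point played or probed at level $h$. Then $\|x'-z(x_s^h,u)\|\le\eta$ for every $u\in\mathbb B^p$, so $[g(x')]_+\le w$. Consequently, a level used with probability at most $\alpha$ per iteration contributes at most $\alpha m\tau\,\mathbf E\sum_sW_s^{h,k}$ to the expected violation. There are three kinds of levels.

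- If $h\ge H_0$, take $k=\bar k$ and $\alpha=1$. By (15), the contribution is at most $9m\tau T^{\theta/2}$.
- If $1\le h<H_0$ and $k(h)\ge2$, take $k=k(h)-1$, for which $b_{h,k}=-\eta$. Here $\alpha=2\pi_h$ and $\alpha\Theta_k\le2T^{1/\bar k}\le2T^{\theta/4}$. The contribution is at most $18m\tau T^{3\theta/4}$.
- If $1\le h<H_0$ and $k(h)=1$, the contribution is at most $2\pi_hmT\le2mT^{\theta/4}$.

The last two cases occur only when $b=1$. Summing over the levels and using $L\tau\le\Lambda\ln^8T\le\Lambda T^{\theta/4}$ proves (7). ∎

### C. Proof of Theorem 2

We construct losses on $\mathbb B^p$. Replacing $f_t(x)$ by $f_t(2x)/8$ transfers them to $\mathbb X$ and divides the regret by $8$.

(i) *Construction.* Let $d=\lceil\log_2T\rceil$, $a=1/(8\sqrt{d+1})$ and $\omega=c_0a^2$, where $c_0\le1/256$ is a small absolute constant. Take $\Psi$ from Remark 5 and put $\psi(r,r')=\Psi(r)\sin r'$. Let $C_0\ge1$ bound the norms of the gradient and Hessian of $\psi$, and let $\kappa=1/(8C_0)$.

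For each dyadic interval $I$ of $[2^d]$, draw independent uniform unit vectors $u_I$ and $v_I$. Define

$$f_t(x)=\frac{\|x\|^2}2-a\sum_{I\ni t}\langle u_I,x\rangle+\kappa a^2\sum_{I:\,\max I<t}\psi\Big(\frac{\langle u_I,x\rangle}a,\frac{\langle v_I,x\rangle}a\Big). \tag{16}$$

Let $\mathcal A$ be the event that all pairs of distinct vectors have inner product at most $\omega$ in absolute value. On $\mathcal A$, any $j$ of the vectors have a Gram matrix of norm at most $1+j\omega$.

Call $I$ *active* at $x\in\mathbb B^p$ if $\langle u_I,x\rangle>a/8$. Only active intervals contribute to the last sum in (16) and to its derivatives. If $j$ intervals are active, then $ja^2/64\le1+j\omega$, so $j\le128/a^2$. Their $2j$ vectors therefore have Gram norm at most $2$, and the last term in (16) has Hessian norm at most $2\kappa C_0=1/4$. Thus, on $\mathcal A$,

$$\tfrac34\,\mathrm{Id}\preceq\nabla^2f_t\preceq\tfrac54\,\mathrm{Id},\qquad f_t(0)=0,\qquad \|\nabla f_t(0)\|\le a\sqrt{2(d+1)}\le\tfrac14 . \tag{17}$$

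So the rescaled losses are strongly convex and satisfy Assumption 2. On inadmissible inputs, let the algorithm act arbitrarily.

(ii) *Unseen directions.* Fix an agent with decisions $x_t$. The losses $f_1,\dots,f_{t-1}$ do not involve $u_I$ when $\min I\ge t$, nor $v_I$ when $\max I\ge t$. These vectors are independent of $x_t$. Let $\mathcal A'$ be the event that, for every $t$, all of them have inner product at most $\omega$ with $x_t$ in absolute value.

For a uniform unit vector $u$ and a fixed $x\in\mathbb B^p$, we have $\Pr(|\langle u,x\rangle|>\omega)\le2e^{-p\omega^2/2}$. The two events involve at most $40T^2$ pairs. Hence $p\ge C\ln^3T$ gives $\Pr(\mathcal A\cap\mathcal A')\ge1/2$.

(iii) *Every decision has a large gap.* Work on $\mathcal A\cap\mathcal A'$. Let $x$ be a decision, first played at iteration $t_0$. Let $\bar v$ be the average of $\nabla f_t(x)$ over the iterations in which $x$ is played, and let $\mu(I)$ be the fraction of those iterations that lie in $I$. We show that

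$$\mathrm{gap}(x,\bar v)=\langle\bar v,x\rangle+\|\bar v\|\ge\kappa a/16. \tag{18}$$

If $\|x\|>1/2$, then (17) gives $\langle\bar v,x\rangle\ge\frac34\|x\|^2-\frac14\|x\|\ge1/16$. If $\|x\|\le1/2$, it suffices to prove $\|\bar v\|\ge\kappa a/8$.

Differentiating (16) and averaging gives

$$\langle\bar v,u_I\rangle=\langle x,u_I\rangle-a\mu(I)+\mathcal O(\omega/a)\qquad\text{if }\max I\ge t_0, \tag{19}$$

$$\langle\bar v,v_I\rangle=\kappa a(1-\mu(I))\,\Psi(\langle x,u_I\rangle/a)+\mathcal O(\omega/a)\qquad\text{if }t_0\in I. \tag{20}$$

To check the errors, note that all cross terms together have size at most $\omega\big(a(d+1)+2\kappa aC_0\cdot128/a^2\big)=\mathcal O(\omega/a)$. Also, $|\langle x,v_I\rangle|\le\omega$, so the sine in the term of $I$ is $\mathcal O(\omega/a)$ and the cosine is $1+\mathcal O(\omega/a)$. In (20), $1-\mu(I)$ is the fraction of plays after $I$, because there are none before $t_0$.

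Choose $c_0$ so that both errors, and $\omega$ itself, are at most $\kappa a/8$.

Suppose first that some $I$ with $\min I\ge t_0$ has $\mu(I)\ge1/4$. Then $|\langle x,u_I\rangle|\le\omega$, and (19) gives $\|\bar v\|\ge a/4-\kappa a/4\ge\kappa a/8$.

Otherwise, follow the dyadic intervals containing $t_0$ from $[2^d]$ down to $\{t_0\}$. Along this chain, $\mu$ falls from $1$ to below $1/4$. Each decrease equals the mass of a sibling interval. That sibling either ends before $t_0$ and has mass zero, or starts after $t_0$ and has mass below $1/4$. Hence some $I\ni t_0$ has $\mu(I)\in[1/2,3/4]$.

- If $\langle x,u_I\rangle\le a/4$, then (19) gives $\|\bar v\|\ge a/4-\kappa a/8\ge\kappa a/8$.
- If $\langle x,u_I\rangle>a/4$, then $\Psi=1$ in (20), which gives $\|\bar v\|\ge\kappa a/4-\kappa a/8=\kappa a/8$.

This proves (18), so the agent's regret is at least $\kappa aT/16$ on $\mathcal A\cap\mathcal A'$.

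Regret is nonnegative. Averaging over the agents therefore gives $\mathbf E[\mathbf 1_{\mathcal A}\,\text{Net-SReg}(T)]\ge\kappa aT/32$. Some fixed choice of vectors in $\mathcal A$ attains this bound in expectation over the algorithm. Since $a=\Omega(1/\sqrt{\ln T})$, the theorem follows. ∎
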